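# No Deterministic Constant-Factor Approximation for Weakly Submodular Maximization over a Matroid with Polynomially Many Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized algorithms approximate the maximum of a nondecreasing $\gamma$-weakly submodular function over a matroid within a constant factor. The known deterministic guarantees decay with the rank $r$ of the matroid. We prove that some decay is unavoidable in the standard value oracle model, where any set may be queried, feasible or not. For every fixed $\gamma<1$, a deterministic algorithm making polynomially many queries has approximation factor $O(\sqrt{\log\log r/\log r})$, even on partition matroids. A constant factor requires $\exp(r^{\Omega(1)})$ queries.

The hard instances are social welfare problems, for which we find the exact deterministic threshold. For any fixed $\gamma<1$ and any fixed number $n$ of players, polynomially many value queries cannot improve by a constant on the factor $1/n$ obtained by giving all items to one player. This holds even for identical utilities.

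## 1 Introduction

Many selection and allocation tasks ask for a feasible set that maximizes a nondecreasing set function. When the function is submodular and the feasible sets form a matroid, randomization brings essentially no advantage. The greedy algorithm achieves a factor of $1/2$ (Fisher et al., 1978). The optimal factor $1-1/e$ was first reached by a randomized algorithm (Calinescu et al., 2011), and Buchbinder and Feldman (2024) matched it deterministically up to an arbitrarily small loss.

Objectives in feature selection and experimental design are often only weakly submodular, with a submodularity ratio $\gamma<1$ (Das and Kempe, 2011; Bian et al., 2017). Under a cardinality constraint, randomization is again unnecessary: the greedy algorithm achieves $1-e^{-\gamma}$, which is optimal (Harshaw et al., 2019).

Under a matroid constraint, the two kinds of algorithms have fared differently. Chen et al. (2018) proved a factor of $(1+1/\gamma)^{-2}$ for a randomized greedy algorithm. Fu et al. (2026) gave a randomized algorithm whose factor tends to $1-1/e$ as $\gamma\to1$. Gatmiry and Gomez-Rodriguez (2018) analyzed the deterministic greedy algorithm. They obtained the rank-dependent factor $0.4\gamma^2/(\sqrt{\gamma r}+1)$ and applied it to social welfare allocation, among other problems. They also obtained a constant factor under the stronger assumption of bounded generalized curvature. Feldman and Ward (2026) showed that greedy has no constant factor for any $\gamma<1$, and Zhang et al. (2026) showed that its factor is $\Theta_\gamma(r^{-1/2})$.

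These negative results concern a single algorithm. They leave open whether another deterministic algorithm can achieve a constant factor. We show that none can with polynomially many value queries. Our contributions are as follows.

- (i) For social welfare allocation with $n$ players and $m$ items, a deterministic algorithm making $q\ge m\ge16$ value queries has factor at most $\frac1n+\frac{100\,n\ln\ln q}{(1-\gamma)\ln m}$ (Theorem 2). For fixed $n$ and $\gamma<1$ and polynomial $q$, the trivial factor $1/n$ is therefore asymptotically optimal.
- (ii) For partition matroids of rank $r$, a deterministic algorithm making $q\ge r\ge16$ value queries has factor at most $25\sqrt{\ln\ln q/((1-\gamma)\ln r)}$ (Theorem 4).
- (iii) For fixed $\gamma<1$, a constant factor with polynomially many queries requires $r^{\Omega(1)}$ random bits. We also locate, up to a factor $\log\log r$, the value of $1-\gamma$ at which randomization becomes necessary (Section 4).

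These bounds use no complexity assumption and place no restriction on the queried sets.

The proof has two parts. First, we build an adaptive oracle that keeps every allocation of queried bundles poor while a random allocation stays good. Its function need not be weakly submodular. However, it departs substantially from submodularity only when the number of added items lies in a narrow range, which we can choose. Second, we average many such oracles with different ranges. The gap between queried and random allocations survives the averaging, while the departures from submodularity are diluted. A small linear term then makes the average weakly submodular.

Several ingredients are classical. Adaptive oracles built from affine pieces go back to Nemirovski and Yudin (1983), and Guzmán and Nemirovski (2015) use smoothed versions. We preserve earlier answers with a smoothed Lipschitz extension formula (McShane, 1934). Summing over separated scales is familiar from the functions studied by Zygmund (1945). Smoothed minima also appear in the instances of Zhang et al. (2026). A separation of similar spirit between deterministic and randomized query algorithms is known for correlated equilibria (Hart and Nisan, 2018).

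**Notation.** For a set function $f$, we write $f(D\mid S)=f(S\cup D)-f(S)$ and $f(v\mid S)=f(\{v\}\mid S)$. We write $[n]=\{1,\dots,n\}$ and denote the optimal value by $OPT$.

## 2 Preliminaries

We first recall the problem and the oracle model. We then introduce an additive measure of non-submodularity and relate it to the submodularity ratio.

A matroid $(V,\mathcal I)$ is a nonempty family $\mathcal I$ of subsets of a finite set $V$ that is closed under taking subsets and satisfies the exchange axiom. Its maximal sets are its bases, and their common size is its rank. The partition matroids used here split $V$ into parts and allow at most one element from each part.

**Definition 1.** A nondecreasing function $F:2^V\to\mathbb R$ with $F(\emptyset)=0$ is *$\gamma$-weakly submodular* if, for all disjoint $S,D\subseteq V$,
$$\sum_{v\in D}F(v\mid S)\ \ge\ \gamma\,F(D\mid S).$$

An algorithm knows $\gamma$ and the matroid. It may adaptively query the objective at any subset of $V$, and it must output a set in $\mathcal I$. Only queries are counted.

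In *social welfare allocation*, there are $n$ players with utilities $F_1,\dots,F_n$ on a set $N$ of $m$ items. The goal is to choose disjoint bundles $X_1,\dots,X_n\subseteq N$ that maximize
$$W(X_1,\dots,X_n)=\sum_{i=1}^nF_i(X_i).$$
Identify tuples of bundles with subsets of $V=[n]\times N$. Disjointness is then a partition matroid constraint of rank $m$. If every $F_i$ is $\gamma$-weakly submodular, summing over the players shows that $W$ is too. A query may evaluate $W$ on any tuple, including overlapping bundles. In particular, it may evaluate a single $F_i(X)$.

**Definition 2.** The *defect* of a set function $f$ at disjoint sets $S,D$ is
$$\delta_f(S,D)=f(D\mid S)-\sum_{v\in D}f(v\mid S).$$

The defect is linear in $f$. It vanishes for affine functions, meaning a constant plus a modular function.

**Proposition 1.** *Let $\gamma\in(0,1)$ and $\kappa>0$. Suppose that $G(\emptyset)=0$, that $G(v\mid S)\ge-\kappa$ for all $v,S$, and that $\delta_G(S,D)\le8\kappa|D|$ for all disjoint $S,D$. Then*
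$$F(X)=G(X)+\frac{8\kappa}{1-\gamma}|X|$$
*is $\gamma$-weakly submodular.*

*Proof.* For $v\notin S$ we have $F(v\mid S)\ge\frac{8\kappa}{1-\gamma}-\kappa\ge\frac{8\gamma\kappa}{1-\gamma}$, so $F$ is nondecreasing. Moreover,
$$\gamma\,\delta_F(S,D)\le8\gamma\kappa|D|\le(1-\gamma)\sum_{v\in D}F(v\mid S).$$
Rearranging gives the inequality in Definition 1. ∎

For $\tau>0$, the soft maximum and soft minimum of $z_1,\dots,z_J$ are
$$\operatorname{smax}_jz_j=\tau\ln\sum_je^{z_j/\tau},\qquad \operatorname{smin}_jz_j=-\tau\ln\sum_je^{-z_j/\tau}.$$
Both are nondecreasing in each argument, and
$$0\le\operatorname{smax}_jz_j-\max_jz_j\le\tau\ln J,\qquad 0\le\min_jz_j-\operatorname{smin}_jz_j\le\tau\ln J.\tag{1}$$
If a random variable $Z$ takes values in an interval of length $w$, then Jensen's inequality and Hoeffding's lemma (Hoeffding, 1963) give, for every $\tau>0$,
$$\mathbb EZ\ \le\ \tau\ln\mathbb Ee^{Z/\tau}\ \le\ \mathbb EZ+\frac{w^2}{8\tau}.\tag{2}$$

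## 3 Limits of Deterministic Approximation

We first prove a bound for allocation problems with a given number of players. We then choose that number to obtain a bound in terms of the rank.

### 3.1 Allocation constraints

**Theorem 2.** *Let $\gamma\in(0,1)$, $n\ge2$ and $q\ge m\ge16$. Consider any deterministic algorithm for allocating $m$ items to $n$ players that makes at most $q$ value queries. There is a $\gamma$-weakly submodular function $F$ such that, when every player has utility $F$, the algorithm returns an allocation of welfare at most*
$$\left(\frac1n+\frac{100\,n\ln\ln q}{(1-\gamma)\ln m}\right)OPT.$$

*Proof.* The proof rests on the following lemma, proved in Appendix A. It supplies one oracle for each scale $\tau$.

**Lemma 3.** *Let $|N|=m$, $n\ge2$ and $M\ge1$. Let $\lambda\ge\ln\big((M^n+1)m^2\big)$ and $0<\tau\le m$, and put $\eta=\lambda\tau$ and $T=m/n^2$.*

*There is a deterministic rule that receives at most $M$ distinct subsets $Q_0=\emptyset,Q_1,Q_2,\dots$ of $N$ and assigns each a number $a(Q_t)$ before seeing the next. At the end, it produces a nondecreasing function $f:2^N\to\mathbb R$ with the following properties.*

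*(a) We have $a(\emptyset)=0$. Every received set satisfies $a(Q)\le|Q|/n$ and $0\le a(Q)-f(Q)\le1/m$. Every set satisfies $f(X)\le|X|/n$.*

*(b) Any pairwise disjoint received sets $X_1,\dots,X_n$ satisfy $\sum_ia(X_i)\le T+5n\eta$.*

*(c) If $X$ contains each item independently with probability $1/n$, then $\mathbb Ef(X)\ge T-\eta-\sqrt{m\lambda}$.*

*(d) For all disjoint $S,D$, with $s=|D|$,*
$$\delta_f(S,D)\le\min\Big\{\frac{s^2}{2\tau},\ 2s,\ 6n\eta\Big\}+\frac{2s}{\tau}.$$

**Parameters.** Put $u=\ln m/\ln\ln q$. If $u\le100n$, the factor in the theorem exceeds $1$ and any modular utility with positive weights will do. So assume $u>100n$. Since $\ln\ln q\ge1$, we have
$$\ln q\ge\ln m\ge u>100n\ge200.$$
Set
$$M=n(q+1)+1,\qquad\lambda=4n\ln q,\qquad R=(\ln q)^3,\qquad K=\lfloor u/6\rfloor-1.$$
Then $M\le q^2$, so $(M^n+1)m^2\le q^{2n+3}\le e^\lambda$, as the lemma requires. We also have
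$$R\ge6n\lambda,\qquad u/7\le K\le m,\qquad R^{K+1}\le\sqrt m.\tag{3}$$
Let $\tau_k=R^k$ for $k\in[K]$, and let $\sigma=8/((1-\gamma)K)$.

**The utility function.** Run $K$ copies of the rule, with scales $\tau_1,\dots,\tau_K$, and give each the set $\emptyset$ first. Whenever the algorithm queries a tuple, pass its previously unseen bundles to all copies, one at a time. Write $a_k$ for the answers of copy $k$. Give each bundle $Q$ the value
$$\sigma|Q|+\frac1K\sum_ka_k(Q),$$
and reply with the sum of the values of the bundles in the tuple. When the algorithm stops, pass its output bundles to the copies in the same way. Each copy receives at most $M$ sets.

Let $f_1,\dots,f_K$ be the resulting functions, and let $\bar f$ be their average. Define
$$G(X)=\begin{cases}\frac1K\sum_ka_k(X)&\text{if $X$ was received,}\\[2pt] \bar f(X)&\text{otherwise,}\end{cases}\qquad F(X)=G(X)+\sigma|X|.$$
The function $F$ agrees with every reply. Since the algorithm is deterministic, it makes the same queries and returns the same allocation when run on $F$.

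**Weak submodularity.** Fix disjoint $S,D$ with $s=|D|\ge1$. By (d) and (3),
$$\frac1s\sum_{k=1}^K\delta_{f_k}(S,D)\le\sum_{k=1}^K\min\Big\{\frac{s}{2\tau_k},\,2,\,\frac{R\tau_k}{s}\Big\}+\sum_{k=1}^K\frac2{\tau_k}.$$
The scales form a geometric sequence with ratio $R\ge3$, so the right side is bounded as follows.

- The indices with $\tau_k\ge s$ contribute at most $1$ to the first sum.
- At most one index has $\tau_k<s\le R\tau_k$, and it contributes at most $2$.
- The indices with $R\tau_k<s$ contribute at most $2$.
- The second sum is at most $1$.

Hence $\delta_{\bar f}(S,D)\le6s/K$.

By (a), $0\le G-\bar f\le1/m\le1/K$ on every set. Therefore
$$\delta_G(S,D)\le\frac{6s}K+\frac{s+1}K\le\frac{8s}K.$$
As $\bar f$ is nondecreasing, we also have $G(v\mid S)\ge-1/K$. Finally, $G(\emptyset)=0$. Proposition 1 with $\kappa=1/K$ shows that $F$ is $\gamma$-weakly submodular.

**The gap.** Let $ALG$ be the welfare of the output. Applying (b) to each copy gives
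$$ALG\le T+5n\lambda\tau_K+\sigma m.$$
Now assign each item independently to a uniformly random player. By (c) and $G\ge\bar f$,
$$OPT\ \ge\ \mathbb EW\ \ge\ n\big(T-\lambda\tau_K-\sqrt{m\lambda}\big)+\sigma m.\tag{4}$$
Put $\varepsilon=6n\lambda\tau_K+\sqrt{m\lambda}$. By (3) and $\ln m\ge200$,
$$\varepsilon\le\sqrt m+m^{3/4}\le\frac m{(\ln m)^2}\le\frac m{u^2}\le10^{-4}\,T.$$
Thus $OPT\ge0.9\,m/n$. Using $K\ge u/7$, we conclude that
$$ALG-\frac{OPT}n\le\varepsilon+\sigma m\le\frac{57\,m}{(1-\gamma)u}\le\frac{100\,n}{(1-\gamma)u}\,OPT.\qquad∎$$

**Remarks.** The instances constructed above are easy for a randomized algorithm. By (a), $OPT\le m/n+\sigma m$. By (4), a uniformly random allocation then has expected welfare at least $0.999\,OPT$, and it needs no queries.

The assumption $\gamma<1$ enters only through the linear term $\sigma|X|$. Averaging over $K$ scales makes the coefficient $\sigma$ of order $1/K$, so that this term does not erase the gap.

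### 3.2 Matroid constraints

**Theorem 4.** *Let $\gamma\in(0,1)$ and $q\ge r\ge16$. There is a partition matroid of rank $r$ on at most $r\ln r$ elements with the following property. For every deterministic algorithm making at most $q$ value queries, there is a $\gamma$-weakly submodular objective on which its output has value at most*
$$25\sqrt{\frac{\ln\ln q}{(1-\gamma)\ln r}}\;OPT.$$

*Proof.* Let $x=\sqrt{(1-\gamma)\ln r/\ln\ln q}$. Take the allocation matroid with $m=r$ items and $n=\max\{2,\lceil x/10\rceil\}\le\ln r$ players. If $x\le25$, the claimed factor is at least $1$. Otherwise, Theorem 2 bounds the factor by
$$\frac1n+\frac{100n}{x^2}\le\frac{20}x+\frac{100}{x^2}\le\frac{25}x.\qquad∎$$

**Corollary 5.** *Fix $\gamma\in(0,1)$ and $c\in(0,1]$. For all sufficiently large $r$, a deterministic algorithm with factor $c$ on partition matroids of rank $r$ with at most $r\ln r$ elements needs at least*
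$$\exp\big(r^{c^2(1-\gamma)/625}\big)$$
*value queries in the worst case.*

*Proof.* If the algorithm makes at most $q$ queries, apply Theorem 4 with $q'=\max\{q,r\}$. This gives $\ln\ln q'\ge c^2(1-\gamma)\ln r/625$. For large $r$ the right side exceeds $\ln\ln r$, so $q'=q$. ∎

**Remarks.** Every guarantee for a deterministic polynomial-query algorithm must therefore vanish as the instances grow, as that of Gatmiry and Gomez-Rodriguez (2018) does. The best size-independent deterministic factor is discontinuous in $\gamma$. Its supremum is $1-1/e$ at $\gamma=1$ (Buchbinder and Feldman, 2024) and $0$ at every $\gamma<1$.

## 4 Applications

We draw three consequences of the bounds above.

**Social welfare allocation.** Theorem 2 determines the deterministic threshold for every fixed number of players.

**Corollary 6.** *Fix $n\ge2$, $\gamma\in(0,1)$ and $\epsilon>0$, and consider $n$ players with $\gamma$-weakly submodular utilities. A deterministic algorithm achieves factor $1/n$ with $n$ queries. For all sufficiently large $m$, a deterministic algorithm with factor $1/n+\epsilon$ needs at least $\exp\big(m^{\epsilon(1-\gamma)/(100n)}\big)$ value queries, even if the utilities are identical.*

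*Proof.* Give all items to a player with the largest $F_i(N)$. Since $OPT\le\sum_iF_i(N)$, this achieves $1/n$. The lower bound follows from Theorem 2 as in Corollary 5. ∎

The randomized factor of Chen et al. (2018) does not depend on $n$. The factor of Fu et al. (2026) exceeds $1/2$ when $\gamma$ is close to $1$. For such $\gamma$, randomization helps already with two identical players.

**Algorithms with limited randomness.** Consider an algorithm for the instances of Corollary 5 that uses at most $b$ random bits and $q$ queries, and has expected factor $c$. Running it on every seed and keeping the best output gives a deterministic algorithm with factor $c$ and $2^b(q+1)$ queries. Hence, for fixed $c$ and $\gamma<1$ and large $r$,
$$b\ln2+\ln(q+1)\ge r^{c^2(1-\gamma)/625}.$$
A constant factor with polynomially many queries thus requires $r^{\Omega(1)}$ random bits.

**Nearly submodular functions.** Now let $\gamma$ tend to $1$ as $r$ grows. For comparison with Theorem 4, we record an elementary guarantee, proved in Appendix B. It combines standard local search (Fisher et al., 1978) with a bound on the total loss from single removals. Thiery and Ward (2022) introduced that quantity through their upper submodularity ratio and showed that it can have order $r^{1-\gamma}$.

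**Proposition 7.** *For every $\gamma\in(0,1]$ and every matroid of rank $r$, deterministic local search achieves factor $\gamma^2/\big(4(er)^{1-\gamma}\big)$ on $\gamma$-weakly submodular functions, using $O(|V|r^2\ln(2r/\gamma))$ value queries.*

With polynomially many queries, a deterministic constant factor is therefore possible when $1-\gamma=O(1/\log r)$. By Theorem 4, it is impossible when $1-\gamma=\omega(\log\log r/\log r)$.

## 5 Conclusions

For every fixed $\gamma<1$, a constant-factor approximation of weakly submodular maximization over a matroid, with polynomially many value queries, requires randomization. For welfare allocation with a fixed number $n$ of players, the deterministic threshold in this model is exactly $1/n$.

We have not determined the optimal deterministic dependence on the rank. For fixed $\gamma$, the guarantees discussed here decay polynomially in $r$, while our impossibility bound decays as $\sqrt{\log\log r/\log r}$. Our construction has only logarithmically many scales to average over, so a polynomial bound would need a further idea. The results also concern oracle access only. They do not exclude deterministic algorithms for explicitly represented objectives.

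## A Proof of Lemma 3

All soft maxima and minima below use the parameter $\tau$. Write $\mathcal Q_t=\{Q_0,\dots,Q_t\}$.

For a tuple $\mathbf Y=(Y_1,\dots,Y_k)$ of sets that have been answered, let $U(\mathbf Y)=\bigcup_iY_i$ and define its *score*
$$\Gamma(\mathbf Y)=\sum_{i=1}^k\big(a(Y_i)-|Y_i|\big)+|U(\mathbf Y)|.$$
The score is the sum of the answers, less one unit for each repeated use of an item. It does not depend on the order of the sets. Adding an answered set $X$ to a tuple $\mathbf A$ gives
$$\Gamma(X,\mathbf A)=\Gamma(\mathbf A)+a(X)-|X\cap U(\mathbf A)|.\tag{5}$$

**The rule.** The rule keeps a list of set functions, called *caps*. Initially the list contains only $\ell_0(X)=|X|/n$. On receiving $Q_t$, the rule takes two steps.

1. It answers $a(Q_t)=\operatorname{smin}_\ell\,\ell(Q_t)$, where $\ell$ ranges over the current list.
2. For every $\mathbf A\in\mathcal Q_t^{\,n-1}$, it appends the cap
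$$\ell_{t,\mathbf A}(X)=|X\cap U(\mathbf A)|-\Gamma(\mathbf A)+\eta+h_{t,\mathbf A}(X),$$
where
$$h_{t,\mathbf A}(X)=\operatorname{smax}\Big(T,\ \big(\Gamma(Q,\mathbf A)-2|Q\setminus X|\big)_{Q\in\mathcal Q_t}\Big).$$

At the end, it sets $f(X)=\operatorname{smin}_\ell\,\ell(X)$ over the final list.

The argument $T$ in $h_{t,\mathbf A}$ limits the score that a new set can reach together with $\mathbf A$. The other arguments raise the cap near sets already answered, which protects the earlier answers.

The final list has $J\le M^n+1$ caps, so $\tau\ln J\le\eta$ and $Je^{-\lambda}\le m^{-2}$. Each $h_{t,\mathbf A}$ has at most $M+1$ arguments, so by (1) it exceeds their maximum by at most $\eta$. These arguments are affine in $X$ with slopes in $\{0,2\}$. Hence $h_{t,\mathbf A}$ has single-item marginals in $[0,2]$, and every cap has single-item marginals in $[0,3]$. In particular, $f$ is nondecreasing.

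**Proof of (a).** The first answer is $a(\emptyset)=\ell_0(\emptyset)=0$. Since $\ell_0$ is always in the list, $a(Q)\le|Q|/n$ and $f(X)\le|X|/n$.

Let $Q\in\mathcal Q_t$. Then $h_{t,\mathbf A}(Q)\ge\Gamma(Q,\mathbf A)$, so (5) gives $\ell_{t,\mathbf A}(Q)\ge a(Q)+\eta$. This applies to every cap appended after $Q$ is answered. Therefore
$$e^{-a(Q)/\tau}\le e^{-f(Q)/\tau}\le e^{-a(Q)/\tau}\big(1+Je^{-\lambda}\big).$$
Taking logarithms gives $0\le a(Q)-f(Q)\le\tau/m^2\le1/m$.

**Proof of (b).** We prove the stronger statement that every $n$-tuple $\mathbf X$ of received sets, disjoint or not, satisfies
$$\Gamma(\mathbf X)\le T+(4n+2)\eta.\tag{6}$$
This implies (b), since the score of a disjoint tuple is the sum of its answers and $n\ge2$.

For every $t$, every $\mathbf A\in\mathcal Q_t^{\,n-1}$ and every set $X$ received at any time,
$$\Gamma(X,\mathbf A)\le2\eta+\max\Big\{T,\ \max_{Q\in\mathcal Q_t}\big[\Gamma(Q,\mathbf A)-2|Q\setminus X|\big]\Big\}.\tag{7}$$
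If $X\in\mathcal Q_t$, this follows by taking $Q=X$. Otherwise $X$ is answered after $\ell_{t,\mathbf A}$ is appended. Then $a(X)\le\ell_{t,\mathbf A}(X)$, and (7) follows from (5) and (1).

Let $\mathbf X=(X_1,\dots,X_n)$ have the largest score among all $n$-tuples of received sets. We may assume $\Gamma(\mathbf X)\ge T$. Define
$$\Psi_t=\max_{\mathbf Y\in\mathcal Q_t^{\,n}}\Big[\Gamma(\mathbf Y)-2\sum_{i=1}^n|Y_i\setminus X_i|\Big].$$
We have $\Psi_0=0<T$, and the last value of $\Psi$ is at least $\Gamma(\mathbf X)$. Let $t\ge1$ be the first index with $\Psi_t\ge T$.

Choose a maximizer $\mathbf Y$ for $\Psi_t$ in which $Q_t$ occurs at most once. Such a maximizer exists. By (5) and $a(Q_t)\le|Q_t|$, replacing a repeated occurrence by $\emptyset$ does not decrease the score, and it does not increase the subtracted sum. Since $\Psi_{t-1}<T$, the set $Q_t$ occurs exactly once, say as $Y_j$.

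Write $d_i=|Y_i\setminus X_i|$ and $d=\sum_id_i$. Let $\mathbf Y_{-i}$ denote $\mathbf Y$ with its $i$th entry removed.

*Step 1: the first crossing overshoots by little.* We claim that
$$\Psi_t\le T+2\eta.\tag{8}$$
Apply (7) at time $t-1$ with $X=Q_t$ and $\mathbf A=\mathbf Y_{-j}$. If the outer maximum equals $T$, then $\Psi_t\le\Gamma(\mathbf Y)\le T+2\eta$. Otherwise, some $Q\in\mathcal Q_{t-1}$ satisfies
$$\Gamma(\mathbf Y)\le2\eta+\Gamma(Q,\mathbf Y_{-j})-2|Q\setminus Q_t|.$$
Subtract $2d$ and use $|Q\setminus X_j|\le|Q\setminus Q_t|+d_j$. This gives
$$\Psi_t\le2\eta+\Gamma(Q,\mathbf Y_{-j})-2|Q\setminus X_j|-2\sum_{i\ne j}d_i\le2\eta+\Psi_{t-1}<T+2\eta.$$

*Step 2: replacing one entry.* Fix $i\in[n]$. Since $\mathbf Y$ attains $\Psi_t$, varying only its $i$th entry shows that
$$\max_{Q\in\mathcal Q_t}\big[\Gamma(Q,\mathbf Y_{-i})-2|Q\setminus X_i|\big]=\Gamma(\mathbf Y)-2d_i\ \ge\ \Psi_t\ \ge\ T.$$
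So (7), applied at time $t$ with $X=X_i$ and $\mathbf A=\mathbf Y_{-i}$, gives
$$\Gamma(X_i,\mathbf Y_{-i})-\Gamma(\mathbf Y)\le2\eta-2d_i.\tag{9}$$

*Step 3: replacing all entries.* Let $U=U(\mathbf Y)$. The set $X_i\cup U(\mathbf Y_{-i})$ contains $X_i\setminus U$ and all of $U$ except possibly $Y_i\setminus X_i$. Hence
$$|U(\mathbf X)|-|U|\le\sum_i|X_i\setminus U|\le\sum_i\big(|X_i\cup U(\mathbf Y_{-i})|-|U|\big)+d.$$
The remaining terms of the score are additive over the entries. Together with (9), this gives
$$\Gamma(\mathbf X)-\Gamma(\mathbf Y)\le\sum_i\big[\Gamma(X_i,\mathbf Y_{-i})-\Gamma(\mathbf Y)\big]+d\le2n\eta-d.$$
The left side is nonnegative by the choice of $\mathbf X$, so $d\le2n\eta$. Finally, $\Gamma(\mathbf Y)=\Psi_t+2d$, and (8) yields
$$\Gamma(\mathbf X)\le\Psi_t+d+2n\eta\le T+(4n+2)\eta.$$
This proves (6).

**Proof of (c).** Let $\mathbf A$ be a tuple of received sets and let $P=U(\mathbf A)$. By (a),
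$$\Gamma(\mathbf A)\le|P|-\Big(1-\frac1n\Big)\sum_i|A_i|\le\frac{|P|}n.$$
Since $h_{t,\mathbf A}\ge T$ and $T=m/n^2$,
$$\ell_{t,\mathbf A}(X)\ge T+|X\cap P|-\frac{|P|}n,\qquad \ell_0(X)=T+\frac1n\Big(|X|-\frac mn\Big).$$
Thus, for the random set $X$, every cap satisfies $\ell(X)\ge T-Z_\ell$. Here $Z_\ell$ is a sum of at most $m$ independent centered variables, each with range of length at most $1$.

By (2), $\mathbb Ee^{\theta Z_\ell}\le e^{\theta^2m/8}$ for every $\theta>0$. Taking $\theta=\sqrt{8\lambda/m}$ and using Jensen's inequality,
$$\mathbb E\max_\ell Z_\ell\le\frac1\theta\ln\sum_\ell\mathbb Ee^{\theta Z_\ell}\le\frac\lambda\theta+\frac{\theta m}8\le\sqrt{m\lambda}.$$
By (1), $f(X)\ge\min_\ell\ell(X)-\eta$, and (c) follows.

**Proof of (d).** Fix disjoint $S,D$ with $s=|D|$, and put $B=\min\{s^2/(2\tau),\,2s,\,6n\eta\}$.

We first show that every cap has defect at most $B$. The cap $\ell_0$ has defect zero. Any other cap has the same defect as its term $h=h_{t,\mathbf A}$. By (6) and (1),
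$$T\le h\le T+(4n+3)\eta\le T+6n\eta.$$
Since the single-item marginals of $h$ lie in $[0,2]$,
$$\delta_h(S,D)\le h(D\mid S)\le\min\{2s,\,6n\eta\}.$$

For the remaining bound, write $h=\operatorname{smax}_jg_j$, where the $g_j$ are its affine arguments. Draw $j$ with probability proportional to $e^{g_j(S)/\tau}$. For every set $D'$,
$$h(D'\mid S)=\tau\ln\mathbb E\,e^{g_j(D'\mid S)/\tau}.$$
Since $g_j(D\mid S)\in[0,2s]$, inequality (2) gives
$$h(D\mid S)\le\mathbb E\,g_j(D\mid S)+\frac{s^2}{2\tau},\qquad h(v\mid S)\ge\mathbb E\,g_j(v\mid S).$$
Each $g_j$ has defect zero, so $\delta_h(S,D)\le s^2/(2\tau)$.

We now pass from the caps to $f$. Draw a cap $\ell$ with probability proportional to $e^{-\ell(S)/\tau}$. For every set $D'$,
$$f(D'\mid S)=-\tau\ln\mathbb E\,e^{-\ell(D'\mid S)/\tau}.$$
Since $\ell(v\mid S)\in[0,3]$, inequality (2) gives
$$f(D\mid S)\le\mathbb E\,\ell(D\mid S),\qquad f(v\mid S)\ge\mathbb E\,\ell(v\mid S)-\frac9{8\tau}.$$
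Consequently,
$$\delta_f(S,D)\le\mathbb E\,\delta_\ell(S,D)+\frac{9s}{8\tau}\le B+\frac{2s}\tau.\qquad∎$$

## B Proof of Proposition 7

Write $S-s+v$ for $(S\setminus\{s\})\cup\{v\}$. Start from a base containing a feasible singleton of largest value. By weak submodularity, this base has value at least $\gamma\,OPT/r$. While some single exchange gives a base of value greater than $(1+1/r)F(S)$, where $S$ is the current base, make that exchange. There are $O(r\ln(2r/\gamma))$ rounds, each using at most $r|V|$ queries. Let $S$ be the final base.

Let $g_j$ be the average of $F(S)-F(S\setminus D)$ over all $j$-element subsets $D$ of $S$. Apply weak submodularity to the pair $(S\setminus D,\,D)$ and average over $D$. This gives $j(g_j-g_{j-1})\ge\gamma g_j$, that is, $g_{j-1}\le(1-\gamma/j)g_j$. Since $g_r=F(S)$,
$$\sum_{s\in S}F(s\mid S-s)=rg_1\le\prod_{j=2}^r\Big(1+\frac{1-\gamma}{j-1}\Big)F(S)\le\beta F(S),\qquad\beta=(er)^{1-\gamma}.$$

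Let $O$ be an optimal base. By Brualdi (1969), there is a bijection $o\mapsto s_o$ from $O\setminus S$ to $S\setminus O$ such that each $S-s_o+o$ is a base. The stopping rule gives
$$F(o\mid S-s_o)\le F(s_o\mid S-s_o)+F(S)/r.$$
By monotonicity and weak submodularity,
$$\gamma F(o\mid S)\le\gamma F(\{o,s_o\}\mid S-s_o)\le2F(s_o\mid S-s_o)+F(S)/r.$$
Summing over $o$ and applying weak submodularity once more gives
$$\gamma^2\big(OPT-F(S)\big)\le(2\beta+1)F(S).$$
Since $\beta\ge1$, we obtain $OPT\le4\beta F(S)/\gamma^2$. ∎
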